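# Tight Regret Bounds for Decentralized Rate and Channel Selection With Quantized Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how the number $R$ of transmission rates affects the regret of $N$ users who share $K\ge N$ channels, detect collisions, and cannot otherwise communicate. Each link has an i.i.d. state, which is the highest rate it supports. In each round the receiver returns one of $Q\ge2$ symbols, computed from the current state by a rule that the transmitter chooses. For equally spaced rates and a horizon $T\ge K^6$, we prove that the minimax regret is**
$$\Theta\Big(N\sqrt{KT}\,\Big(1+\frac{\log\min\{R,T\}}{\sqrt Q}\Big)\Big).$$
**The lower bound allows a central controller, and the matching algorithm is decentralized and does not know $N$. Thus, for $R\le T$, the best one-bit feedback costs a factor of order $\log R$, and $2\log_2\log R+O(1)$ bits are necessary and sufficient to match unquantized feedback up to a constant. For fixed $N$, fixed $K\ge2$ and a gap $\Delta\le1/(1000R)$, the optimal worst-case coefficient of $\log T$ with one bit is $\Theta(\log^2R/\Delta)$. If the bit is the usual acknowledgment, it is $\Omega(R/\Delta)$.**

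***Index Terms*— Rate adaptation, limited feedback, multi-player bandits, lower bounds, posted pricing.**

## I. Introduction

A user of a shared spectrum has to learn which channel to occupy and how fast to transmit on it. A finer set of rates fits the channel better but takes longer to explore. Javanmardi, Qureshi and Tekin [1] modeled this as a multi-player bandit problem with collision detection and one acknowledgment (ACK/NACK) bit per round. Their algorithm applies sequential halving [2] to the rates, and they describe the leading term of its $O(\log T)$ regret as logarithmic in $R$.

That leading term is proportional to $H_{\max}\log R$, where $H_{\max}$ is a hardness parameter. By its definition [1, Eq. (4)], $H_{\max}\ge R$, because the worst rate has rank $R$ and gap at most one. So the question remains whether one bit per round can make the cost of many rates logarithmic, and whether it can do better still.

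We answer this question for links on which a packet succeeds exactly when its rate is at most what the current channel state supports. The ACK bit cannot give a logarithmic cost. A different bit can: it reports whether the state lies in a window chosen by the transmitter. No other bit improves on it by more than a constant factor.

There are two difficulties. The lower bound must cover every adaptive choice of quantizers. The upper bound must avoid estimating all rates accurately, since the union bound over the rates costs an extra logarithm.

Our contributions, for $K\ge N$, are the following.

- For equally spaced rates and $T\ge K^2$, we prove a regret lower bound for all policies with $Q$-ary feedback, including centralized ones. It is tight in $N,K,R,Q$ and $T$ when $T\ge K^6$.
- We introduce *depth halving*, which finds an $\epsilon$-optimal rate from $O((1+\log^2R/Q)/\epsilon^2)$ observations. It gives a decentralized algorithm that meets the lower bound and works for any rate set.
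- For fixed $N$ and $K\ge2$, equally spaced rates and small gaps, we determine the worst-case coefficient of $\log T$ up to a factor independent of $R$, $Q$ and the gap.

Section II discusses earlier work and Section III gives the model. Section IV describes the algorithm, Section V states and proves the results, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

1) *Rate selection and pricing:* Combes and Proutiere [3] studied one user with ACK feedback. Under unimodality they obtained asymptotic bounds that do not scale with $R$. We do not assume unimodality.

A single link is equivalent to posted pricing, with rates as prices and the state as the buyer's value. With accept/reject feedback the minimax regret is $\tilde\Theta(T^{2/3})$ [4], and finding an $\epsilon$-optimal price takes $\tilde\Theta(\epsilon^{-3})$ queries [5]. Our ACK lower bounds adapt the equal-revenue construction of [4] and are included for comparison.

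The closest result is that of Dai, Lin and Slivkins [6]. They showed that two threshold queries per buyer reduce the query complexity to $\tilde O(\epsilon^{-2})$, which matches full feedback up to logarithmic factors. We show that a logarithmic loss is unavoidable and that the complexity of finding an $\epsilon$-optimal price is $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$.

2) *Information constraints:* Our feedback model, a memoryless quantizer chosen interactively, is standard in this area [9]–[11]. So is bounding the average divergence over a family of perturbations [9], [10].

Under local privacy, Edmonds, Nikolov and Pitassi [7] characterize non-interactive learning up to logarithmic factors. For $R$ thresholds their upper bound is $O(\log^3R/\epsilon^2)$. Liu, Chang and Hu [8] use cosine perturbations to establish a squared-logarithm loss in locally private estimation of a distribution function.

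Our Survey procedure is the familiar dyadic estimator (see, e.g., [12]). Depth halving uses an observation from median elimination [13]: discarding the best candidate is harmless when many others look better.

3) *Multi-player bandits:* Our coordination layer uses known tools. These are Musical Chairs [14], signaling by collisions [15], and optimistic matchings with differentially encoded estimates [16]. The minimax bonus follows the idea of MOSS [17], and the gap-dependent charging argument follows [18].

**TABLE I.** Comparison for equally spaced rates, with $T\ge\max\{R,K^6\}$

| Feedback | Earlier work | Minimax regret proved here |
|---|---|---|
| ACK/NACK | $\log T$ coefficient proportional to $H_{\max}\log R$ [1] | $\Omega(N\sqrt{KRT})$ if $T\ge KR^3$ |
| One chosen bit, or two thresholds | $\tilde O(\epsilon^{-2})$ two-threshold queries for one link [6] | $\Theta(N\sqrt{KT}\log R)$ |
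| $Q$ symbols | – | $\Theta(N\sqrt{KT}(1+\log R/\sqrt Q))$ |

## III. Problem Formulation

### A. Rate and Channel Selection With Quantized Feedback

There are $N$ users, $K\ge N$ channels, $T\ge2$ synchronized rounds, and $R\ge2$ normalized rates $0<\gamma_1<\dots<\gamma_R=1$. The rates are *equally spaced* if $\gamma_i=i/R$.

A *link* is a (user, channel) pair $e=(n,c)$. Its state $S_e(t)\in\{0,\dots,R\}$ is i.i.d. over rounds and independent of the other links. An *instance* specifies the unknown laws of these states. A packet sent at rate $\gamma_i$ succeeds exactly when its user is alone on the channel and $S_e(t)\ge i$. We write
$$\theta_{e,i}=\Pr(S_e(t)\ge i),\qquad \mu_{e,i}=\gamma_i\theta_{e,i},\qquad V_e=\max_i\mu_{e,i}.$$
These are the instances of [1] in which the success probability does not increase with the rate, except that we allow ties and zero probabilities.

In each round, every user chooses a channel, a rate, and a *quantizer* $q:\{0,\dots,R\}\to\{1,\dots,Q\}$, where $Q\ge2$. She learns whether she collided. If she did not, she also receives $q(S_e(t))$. We call this a *$Q$-ary policy*. An *ACK policy* always uses $q(S)=\mathbb 1(S\ge i)$, where $\gamma_i$ is the transmitted rate. This is the feedback of [1].

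Returning the ACK in addition to $q(S)$ at most doubles $Q$, which changes our bounds only by constants. The receiver keeps no statistics. A receiver that records the states and does the learning itself corresponds to $Q=R+1$.

In a *decentralized* policy, each user sees only her own feedback and private randomness. She knows $K,T,Q$ and the rates, but not $N$. In a *centralized* policy, one controller sees all feedback and makes all choices.

### B. Definition of the Regret

A strategy profile gives each user a channel and a rate. Its value is the sum of $\mu_{e,i}$ over the users who do not collide. Let $J^*$ be the largest value and $J(t)$ the value of the profile played in round $t$. The expected regret is
$$\overline{\mathrm{Reg}}(T)=\mathbb E\sum_{t=1}^T\big(J^*-J(t)\big).$$
An instance has *gap at least $\Delta$* if every collision-free profile has value $J^*$ or at most $J^*-\Delta$. A policy, which may depend on $T$, is *uniformly good* if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every instance.

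The letters $c$ and $C$, when not indexing channels, denote positive absolute constants that may change between occurrences. Logarithms without a base are natural. We set
$$\Lambda(m)=1+\frac{\log^2m}{Q},\qquad \Lambda_T=\Lambda(\min\{R,T\}).$$

## IV. The Learning Algorithm

Sections IV-A to IV-C concern one link, whose index we omit. Fix an accuracy $\epsilon=2^{-j}$ with $j\ge1$, and put $s=\epsilon/32$.

### A. Paired Tests

*1) Thinning:* From each interval $((k-1)s,ks]$ that contains a rate, keep only the smallest rate. Since $\theta_i$ is nonincreasing, this lowers the best throughput by at most $s$. Renumber the kept rates $1,\dots,m$, where $m\le\min\{R,1/s\}$, and let $S$ count the kept rates that the state supports.

*2) Tests:* A *paired test* of rates $i<k$ returns
$$Z=(\gamma_k-\gamma_i)\mathbb 1(S\ge k)-\gamma_i\mathbb 1(i\le S'<k),\qquad \mathbb EZ=\mu_k-\mu_i. \tag{1}$$
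If $Q=2$, then $S$ and $S'$ are the states in two rounds, each of which supplies one bit. If $Q\ge3$, then $S'=S$, and the quantizer reports the position of $S$ among at most $Q-1$ thresholds. In this case the feedback consists only of the ACKs that these rates would receive.

In both cases, $\lambda=\max\{1,\lfloor(Q-1)/2\rfloor\}\ge Q/4$ tests can run simultaneously in at most two rounds.

*3) Calibration:* For $1\le i<m$, let $\hat p_i$ be the frequency of $\{S=i\}$ in $n_0=\lceil8m\log(2m/s^4)\rceil$ rounds. We measure $\lambda$ indices at a time. For $i\le k$ define the additive distance
$$d(i,k)=\gamma_k-\gamma_i+\sum_{l=i}^{k-1}\Big(2\hat p_l+\frac1m\Big).$$
If $d(1,m)>10$, the run stops and returns rate 1 and zero estimates. The *span* of a set $\mathcal A$ of rates is $W(\mathcal A)=d(\min\mathcal A,\max\mathcal A)$.

*4) Estimation:* Compare$(i,k,\sigma)$ averages $\lceil2d(i,k)/\sigma^2\rceil$ paired tests.

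Survey$(\mathcal A,\sigma)$ takes a set $\mathcal A=\{a_0<\dots<a_{k-1}\}$ and estimates every difference $\mu_{a_t}-\mu_{a_0}$. Let $L=\lceil\log_2k\rceil$. For $t\ge1$, let $t'$ be $t$ with its lowest nonzero binary digit cleared. The procedure runs Compare$(a_{t'},a_t,\sigma/(2\sqrt L))$ for each $t\ge1$. It then adds the results along the chain $t,t',t'',\dots,0$.

### B. Depth Halving

For an integer $r\ge1$, any set $\mathcal A$ can be cut into at most $2r$ consecutive blocks, each with at most $\lceil|\mathcal A|/r\rceil$ elements and span at most $W(\mathcal A)/r$. To do so, overlay a partition into $r$ parts by count with a partition into $r$ parts by distance. Algorithm 1 takes $r\approx\sqrt{|\mathcal A|}$, which halves $\log|\mathcal A|$. Every call uses fresh observations.

> **Algorithm 1** Depth Halving, DH$(\mathcal A,\sigma)$
>
> Let $k=|\mathcal A|$ and $k_0=2^{40}$. If $k\le k_0$, return the rate with the highest estimate in Survey$(\mathcal A,\sigma/(2k_0))$.
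>
> Otherwise cut $\mathcal A$ into blocks $\mathcal A_1,\dots,\mathcal A_g$ using $r=\lceil\sqrt k\rceil$, and proceed as follows.
> 1. For every block $u$, set $y_u=\mathrm{DH}(\mathcal A_u,3\sigma/4)$.
> 2. Run Survey$(\{y_1,\dots,y_g\},\sigma/1000)$. Let $\mathcal U$ contain the $\lceil10^{-5}g\rceil$ blocks with the highest estimates. Draw $u_0$ uniformly from $\mathcal U$ and set $y=y_{u_0}$.
> 3. For every $u\in\mathcal U$, set $z_u=\mathrm{DH}(\mathcal A_u,\sigma/40)$.
> 4. Set $z=\mathrm{DH}(\{z_u:u\in\mathcal U\},3\sigma/4)$.
> 5. If $y=z$, return it. Otherwise compare them with accuracy $\sigma/40$ and return the apparent winner.

The errors of Steps 1 and 4 never add. If the best block is in $\mathcal U$, Step 3 erases the error of Step 1, and this is affordable because $\mathcal U$ has small total span. If the best block is not in $\mathcal U$, many blocks look at least as good, so a random one suffices and Step 4 is not needed.

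### C. Rate Selection on One Link

We use two routines. Each returns a rate index $\hat\imath$ and an estimate $\hat V\in[0,1]$. After calibration, both cut the kept rates into at most $\lambda$ groups of span at most $10/\lambda$ and process the groups simultaneously.

*Routine A* runs DH with accuracy $s$ on every group. It then uses the group winners as thresholds for $s^{-2}$ rounds, which gives empirical success probabilities $\hat\theta_i$. It returns the winner with the largest $\gamma_i\hat\theta_i$, together with that value.

*Routine B* has a confidence parameter $\eta\le1/2$. One run consists of a calibration, a Survey of every group with accuracy $s$, and $s^{-2}$ rounds that use the first rate of each group as thresholds. Adding the surveyed differences to the empirical throughput of each group's first rate gives an estimate of every $\mu_i$, which is clipped to $[0,1]$. The routine takes coordinatewise medians over $\lceil3\log(m/\eta)\rceil$ independent runs. It returns the largest median and its index.

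### D. Channel Allocation

*1) Initialization:* For $\lceil K\log(KT)\rceil$ rounds, each user selects uniformly random channels until she avoids a collision. She then stays on that channel, her *home*.

Next there is one round for each pair of channels $c<c'$. In that round the owner of $c$, if any, visits $c'$, and everyone else stays home. A collision occurs exactly when both channels have owners. So every user learns the set of homes, and hence $N$ and a common ordering of the users.

*2) Learning:* Let $\epsilon_j=2^{-j}$. Each link has a *level*, initially $0$, with $\hat\imath_{e,0}=1$ and $\hat V_{e,0}=0$. It passes from level $j-1$ to level $j$ by completing a routine with accuracy $\epsilon_j$, padded to exactly $a4^j$ observations. The output is $(\hat\imath_{e,j},\hat V_{e,j})$.

Let $\tilde V_{e,j}$ be $\hat V_{e,j}$ rounded up to a multiple of $\epsilon_j$. The *index* of a link at level $j$ is $\tilde V_{e,j}+b_j$. There are two versions of the algorithm.

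- **OM-A** uses Routine A, $a=\lceil C\Lambda_T\rceil$ and $b_j=\epsilon_j^{3/2}\delta^{-1/2}$, where $\delta=\sqrt{Ka/T}$.
- **OM-B** uses Routine B with $\eta=(KT)^{-2}$, $a=\lceil C\Lambda_T\log(KT)\rceil$ and $b_j=\epsilon_j$.

Only levels $j\le\log_4T$ can be reached. By Lemma 3 below, a large enough $C$ lets the routines for these levels finish within $a4^j$ observations.

> **Algorithm 2** Optimistic Matching (OM)
>
> After initialization, repeat until round $T$:
> 1. Each user computes the assignment $\mathcal M$ of users to distinct channels with the largest total index, using a common tie-breaking rule.
> 2. *Learning round.* Each user transmits on her link in $\mathcal M$ at its latest rate $\hat\imath$. She uses the quantizer requested by that link's pending routine. Routines on other links are paused.
> 3. The owners of links that have just reached a new level $j$ announce, in order, the integer $D_{e,j}=(\tilde V_{e,j}-\tilde V_{e,j-1})/\epsilon_j$.

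An announcement consists of a sign bit, $|D_{e,j}|$ ones, and a zero. The listeners stay home. The sender delivers each bit to each listener in turn, visiting the listener's home for a one and staying home for a zero. Hence all users always agree on the levels and indices.

## V. Regret Analysis

### A. Preliminaries

Write $\|X\|=(\mathbb EX^4)^{1/4}$. The *error* of a routine is
$$\xi=(V-\mu_{\hat\imath})+|\hat V-\mu_{\hat\imath}|\in[0,2].$$
It satisfies $|\hat V-V|\le\xi$. At level $0$ we have $\xi=V\le\epsilon_0$.

For the lower bounds, let the rates be equally spaced. Put $i_0=\lceil R/2\rceil$ and $m_0=R-i_0+1$, so that $2\le m_0\le R\le2m_0$. A function $\psi$ on $\{0,\dots,m_0-1\}$ defines success probabilities by
$$\theta_{i_0+k}=\frac1{4\gamma_{i_0+k}}+\psi(k),\qquad \theta_i=\theta_{i_0}\ \text{ for }1\le i<i_0. \tag{2}$$

Let $\bar P$ be the law obtained from $\psi=0$. Under $\bar P$, every rate $i\ge i_0$ has throughput $1/4$, and lower rates have less. State $0$ has mass at least $1/2$, and state $R$ has mass $1/4$. Each *light* state $i_0\le i<R$ has mass $R/(4i(i+1))\ge1/(8m_0)$.

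Call $\psi$ *admissible* if $|\psi|\le1/8$ and $|\psi(k)-\psi(k+1)|\le1/(16m_0)$. Then (2) defines a law with the same support as $\bar P$ that gives each state at least half its mass under $\bar P$. We write $P^q$ for the law of $q(S)$ when $S\sim P$, and $\mathrm{KL}$ for relative entropy.

*Definition 1:* Let $\psi_x$, for $x\in\{0,\dots,m_0-1\}$, be admissible functions with laws $P_x$, and let $\mathbb E_x$ denote the uniform average over $x$. The family is *$(h,\kappa)$-hidden* from a class of quantizers if
$$|\psi_x|\le h,\qquad\psi_x(x)\ge h/2,\qquad\mathbb E_x\psi_x(k)=0\ \text{ for all }k,$$
and $\mathbb E_x\mathrm{KL}(\bar P^q\|P_x^q)\le\kappa$ for every $q$ in the class.

Since $\gamma_{i_0}\ge1/2$, each such $P_x$ has best throughput at least $1/4+h/4$.

### B. Main Results

***Theorem 1 (minimax regret):*** *Let $K\ge N$.*

*(a) For equally spaced rates and $T\ge K^2$, every $Q$-ary policy, even a centralized one, has $\overline{\mathrm{Reg}}(T)\ge cN\sqrt{K\Lambda_TT}$ on some instance.*

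*(b) For every rate set and every instance, the decentralized policy OM-A has*
$$\overline{\mathrm{Reg}}(T)\le CN\sqrt{K\Lambda_TT}+C(N^3K\log T+NK^2).$$

*(c) For equally spaced rates and $T\ge KR^3$, every ACK policy has $\overline{\mathrm{Reg}}(T)\ge cN\sqrt{KRT}$ on some instance.*

When $T\ge K^6$, the second term in (b) is $O(N\sqrt{KT})$. Parts (a) and (b) then give the rate stated in the abstract.

***Theorem 2 (coefficient of $\log T$):*** *Let $K\ge N$.*

*(a) Let the rates be equally spaced, $K\ge2$ and $0<\Delta\le1/(1000R)$. There is an instance with a unique optimal profile and gap at least $\Delta$ on which every uniformly good $Q$-ary policy, even a centralized one, satisfies*
$$\liminf_{T\to\infty}\frac{\overline{\mathrm{Reg}}(T)}{\log T}\ge\frac{cNK\Lambda(R)}{\Delta}.$$
*For uniformly good ACK policies, $\Lambda(R)$ can be replaced by $R$.*

*(b) For every rate set and every instance with gap at least $\Delta$, the decentralized policy OM-B, which does not know $\Delta$, has*
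$$\overline{\mathrm{Reg}}(T)\le\frac{CN^2K\Lambda(R)\log(KT)}{\Delta}+C(N^3K\log T+NK^2).$$

In particular, no one-bit feedback makes the worst-case coefficient $O(\log R/\Delta)$ for fixed $N$ and $K\ge2$.

### C. Facts and Lemmas for the Regret Analysis

*Fact 1 ([19]):* The largest deviation $Y$ between a distribution function and its empirical version from $n$ i.i.d. samples satisfies $\Pr(Y>u)\le2e^{-2nu^2}$. Integration gives $\|Y\|\le n^{-1/2}$.

*Fact 2 (see [20]):* Relative entropy obeys the chain rule and the data processing inequality. Moreover, for any event $E$,
$$\mathrm{KL}(P\|P')\le\sum_y\frac{(P(y)-P'(y))^2}{P'(y)},\qquad \mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2},$$
$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$

Call a calibration *valid* if $d(1,m)\le10$ and $d(i,k)\ge(\gamma_k-\gamma_i)+(\theta_i-\theta_k)$ for all $i<k$.

***Lemma 1:*** *Calibration takes at most $C\Lambda(m)/s^2$ rounds and is valid with probability at least $1-s^4$. Conditionally on any valid calibration, for $0<\sigma\le s$:*

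- *Compare$(i,k,\sigma)$ is unbiased, has error of norm at most $\sigma$, and uses at most $3d(i,k)/\sigma^2$ tests.*
- *Each estimate of Survey$(\mathcal A,\sigma)$ has error of norm at most $\sigma$. The procedure uses at most $12W(\mathcal A)\lceil\log_2|\mathcal A|\rceil^2/\sigma^2$ tests.*

***Lemma 2:*** *Conditionally on any valid calibration, for $0<\sigma\le s$, the output $v$ of DH$(\mathcal A,\sigma)$ satisfies $\|\max_{i\in\mathcal A}\mu_i-\mu_v\|\le\sigma$. The call always uses at most $C_0W(\mathcal A)(\log_2|\mathcal A|)^2/\sigma^2$ tests, where $C_0=192k_0^2$.*

***Lemma 3:*** *Let $\bar m=\min\{R,32/\epsilon\}$. Routine A uses at most $C\Lambda(\bar m)/\epsilon^2$ observations and has $\|\xi\|\le\epsilon$. Routine B uses at most $C\Lambda(\bar m)\log(\bar m/\eta)/\epsilon^2$ observations and has $\Pr(\xi>\epsilon)\le\eta$.*

***Lemma 4:*** *(a) Let $1\le F\le m_0/2$ be an integer and $0<h\le1/(128F)$. Some family is $(h,1300h^2/\Lambda(F))$-hidden from all $Q$-ary quantizers.*

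*(b) Let $0<h\le1/(16R)$. Some family is $(h,20h^2/R)$-hidden from all ACK quantizers.*

***Lemma 5:*** *In both versions of OM, initialization (including its possible failure) and announcements contribute at most $C(N^3K\log T+NK^2)$ to the expected regret.*

### D. Proof of Theorem 1

*Lower bounds.* Suppose a family is $(h,\kappa)$-hidden from the policy's quantizers and $\kappa T\le K/512$. We claim that some instance has
$$\overline{\mathrm{Reg}}(T)\ge NTh/16. \tag{3}$$

For each user $n$, independently draw a uniform channel $c_n$ and a uniform index $x_n$. Give link $(n,c_n)$ the law $P_{x_n}$, and give all other links the law $\bar P$.

The expected number of distinct channels among the $c_n$ is $K(1-(1-1/K)^N)\ge N/2$. Assign each of these channels to one user who drew it, and place the other users on the remaining channels. This shows that
$$\mathbb EJ^*\ge N/4+Nh/8. \tag{4}$$

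Fix a user $n$ and a round $t$, and condition on the draws of the other users. Let $i$ be the larger of $i_0$ and the rate index she plays. If $(c_n,x_n)=(c,x)$, her contribution to $J(t)$ is at most $1/4+G_{c,x}$, where
$$G_{c,x}=\mathbb 1(n\text{ plays }c\text{ in round }t)\,\gamma_i\psi_x(i-i_0).$$
This also holds when she collides, because $|G_{c,x}|\le1/8$.

Let $\mathbb P_{c,x}$ be the law of the whole interaction. Let $\mathbb P_0$ be its law when all links of user $n$ have law $\bar P$. Since $\mathbb P_0$ does not depend on $x$, the average of $\mathbb E_0G_{c,x}$ over $x$ is zero. With $q_\tau$ her quantizer in round $\tau$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{c,x})=\sum_{\tau=1}^T\mathbb E_0\Big[\mathbb 1(n\text{ is alone on }c\text{ in round }\tau)\,\mathrm{KL}(\bar P^{q_\tau}\|P_x^{q_\tau})\Big]. \tag{5}$$

The average of (5) over $(c,x)$ is at most $\kappa T/K\le1/512$. By Fact 2 and Jensen's inequality, the average total variation distance is at most $1/32$. Since $|G_{c,x}|\le h$, the average of $\mathbb E_{c,x}G_{c,x}$ is at most $2h/32$. Thus $\mathbb EJ(t)\le N/4+Nh/16$, and (4) gives (3).

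For (a), take
$$F=\min\{\lfloor m_0/2\rfloor,\lfloor T^{1/8}\rfloor\},\qquad h=10^{-3}\sqrt{K\Lambda(F)/T}.$$
Since $\Lambda(F)\le F^2$ and $K\le\sqrt T$, we have $hF\le10^{-3}$. So Lemma 4(a) applies, with $\kappa T/K=0.0013<1/512$. Also $\min\{R,T\}\le(2F)^8$, which gives $\Lambda_T\le C\Lambda(F)$. Now (3) proves (a).

For (c), take $h=\sqrt{KR/T}/128\le1/(128R)$. Lemma 4(b) gives $\kappa T/K=20/128^2<1/512$, and (3) applies.

*Upper bound.* By Lemma 5, it suffices to bound the regret of the learning rounds after a successful initialization. Generate in advance, for each link, the states and random choices that its routines consume. The error $\xi_{e,j}$ is then defined for every $j\le\log_4T$, whether or not that level is reached, and it obeys Lemma 3.

Let $\mathcal M^*$ be an optimal assignment and $j_e$ the current level of link $e$. Since $\mathcal M$ maximizes the total index, the regret $\rho$ of a learning round satisfies
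$$\rho\le\sum_{e\in\mathcal M^*}(\xi_{e,j_e}-b_{j_e})+\sum_{e\in\mathcal M}(\xi_{e,j_e}+\epsilon_{j_e}+b_{j_e}). \tag{6}$$
A link is used in at most $4a\epsilon_j^{-2}$ learning rounds while at level $j$. For OM-A, Lemma 3 gives
$$\mathbb E\xi_{e,j}\le\epsilon_j,\qquad\mathbb E(\xi_{e,j}-b)^+\le\epsilon_j^4/b^3\quad\text{for all }b>0.$$

Bound each term of the first sum in (6) by $\sum_j(\xi_{e,j}-b_j)^+$. Its expected total over all rounds is then at most
$$NT\Big(\sum_{\epsilon_j\ge\delta}\delta\sqrt{\delta/\epsilon_j}+\sum_{\epsilon_j<\delta}\epsilon_j\Big)\le6NT\delta.$$

In the second sum, levels with $\epsilon_j\ge\delta$ have $b_j\ge\epsilon_j$. They contribute at most
$$NK\sum_{\epsilon_j\ge\delta}4a\epsilon_j^{-2}\cdot3b_j\le42NKa/\delta.$$
At levels with $\epsilon_j<\delta$, each term is at most $3\delta+(\xi_{e,j}-\delta)^+$. These levels contribute at most
$$3NT\delta+NK\sum_{\epsilon_j<\delta}4a\epsilon_j^{2}/\delta^3\le3NT\delta+6NKa/\delta.$$
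With $\delta=\sqrt{Ka/T}$, the total is at most $57N\sqrt{KaT}$. This proves (b). ∎

### E. Proof of Theorem 2

*(a)* Give each link $(n,n)$ the success probability $1/4+\Delta$ at every rate, and give every other link the law $\bar P$. The unique optimal profile places user $n$ on channel $n$ at the top rate. Lowering a rate loses at least $1/(4R)\ge\Delta$, and each user on another channel loses at least $\Delta$. So the gap is at least $\Delta$.

Let $T_e$ count the collision-free uses of link $e$. Then
$$\overline{\mathrm{Reg}}(T)\ge\Delta\sum_{e=(n,c),\,c\ne n}\mathbb ET_e. \tag{7}$$

Take $h=12\Delta$ and $F=\lfloor m_0/2\rfloor$. Both parts of Lemma 4 apply, and $\Lambda(R)\le C\Lambda(F)$. Fix a link $e=(n,c)$ with $c\ne n$, and let instance $x$ be obtained by changing its law to $P_x$.

In instance $x$, move user $n$ to channel $c$, and move user $c$, if there is one, to channel $n$. With the best rates, this profile has value at least $J^*-2\Delta+h/4=J^*+\Delta$, where $J^*$ refers to the original instance. Hence every round without a collision-free use of $e$ costs at least $\Delta$ in instance $x$.

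Let $\mathbb P$ and $\mathbb P_x$ be the laws of the interaction in the two instances. Uniform goodness and Markov's inequality give
$$\mathbb P(T_e\ge T/2)+\mathbb P_x(T_e<T/2)\le T^{-1+o(1)}.$$
By Fact 2, $\mathrm{KL}(\mathbb P\|\mathbb P_x)\ge(1-o(1))\log T$. Expanding as in (5) and averaging over the finitely many $x$ gives
$$\kappa\,\mathbb ET_e\ge(1-o(1))\log T.$$
By (7), the lower limit is at least $N(K-1)\Delta/\kappa$. The two values of $\kappa$ in Lemma 4 give the two claims.

*(b)* By Lemma 3 and a union bound, $\xi_{e,j}\le\epsilon_j$ holds for all links and levels with probability at least $1-1/T$. The complementary event contributes at most $N$ to the regret.

On the good event, (6) gives $\rho\le3\sum_{e\in\mathcal M}\epsilon_{j_e}$. If $\rho>0$, then $\rho\ge\Delta$, so the links with $\epsilon_{j_e}\le\Delta/(6N)$ account for at most $\rho/2$ of the right side. Therefore
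$$\rho\le6\sum_{e\in\mathcal M}\epsilon_{j_e}\,\mathbb 1\big(\epsilon_{j_e}>\Delta/(6N)\big).$$
Summing over the learning rounds gives at most
$$NK\sum_{\epsilon_j>\Delta/(6N)}24a/\epsilon_j\le288N^2Ka/\Delta.$$
Lemma 5 completes the proof. ∎

### F. Extension to Sample Complexity and Posted Pricing

***Corollary 1:*** *Consider one link with equally spaced rates, and let $0<\epsilon\le10^{-3}$. The smallest fixed number of $Q$-ary observations that guarantees $\mathbb E[V-\mu_{\hat\imath}]\le\epsilon$ on every instance is $\Theta(\Lambda(\min\{R,1/\epsilon\})/\epsilon^2)$.*

*Proof:* Routine A gives the upper bound. For the lower bound, apply Lemma 4(a) with $h=6\epsilon$ and $F=\min\{\lfloor m_0/2\rfloor,\lfloor1/(768\epsilon)\rfloor\}$. Suppose that at most $1/(512\kappa)$ observations are used. The argument around (5), applied to the output rate with $N=K=1$, bounds its average throughput by $1/4+h/16$. The average loss is then at least $3h/16>\epsilon$. ∎

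Now consider a seller facing i.i.d. buyers with values in $[0,1]$. She may ask each buyer one $Q$-ary question, chosen separately from the posted price. Restricting prices to multiples of $1/R$ loses at most $1/R$ per buyer. Conversely, when the values lie on this grid, other prices bring no benefit.

Taking $R=T$ in Theorem 1 therefore shows that her minimax regret is $\Theta(\sqrt T(1+\log T/\sqrt Q))$. Taking $R=\lceil2/\epsilon\rceil$ and $Q=3$ in Corollary 1 shows that $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$ two-threshold queries are necessary and sufficient to find a price with expected loss $\epsilon$. The upper bound applies because our routines use only threshold quantizers when $Q=3$.

## VI. Conclusion

For equally spaced rates, $K\ge N$ and $T\ge K^6$, we determined the minimax regret of rate and channel selection with memoryless $Q$-ary feedback up to absolute constants. A worst-case cost logarithmic in the number of rates is impossible with the ACK bit of [1]. It is attained with a window bit, and no other bit improves its order.

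The constant in depth halving is very large, and we make no claim about its performance on small rate tables. We also leave open the optimal dependence on $N$ in Theorem 2 and the decentralized minimax regret for horizons below $K^6$.

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

*Calibration.* It takes at most $C(1+m/Q)\,m\log(2/s)$ rounds. Since $ms\le1$, we have $m\log(2/s)\le2/s^2$ and
$$m^2\log(2/s)=m^2\log(2m)+m^2\log\frac1{ms}\le\frac{\log(2m)+1}{s^2}.$$
This gives the stated length.

Let $p_i=\theta_i-\theta_{i+1}$. By the multiplicative Chernoff bounds, each of the inequalities
$$p_i\le2\hat p_i+1/m,\qquad \hat p_i\le2\max\{p_i,1/m\}$$
fails with probability at most $e^{-n_0/(8m)}\le s^4/(2m)$. The first, for all $i$, gives the lower bound on $d(i,k)$. The second gives $\sum_i\hat p_i\le4$, and so $d(1,m)\le10$.

*Compare.* Write $d=d(i,k)$, and note that $d\ge1/m\ge s\ge\sigma$. The variable $Z$ in (1) lies in an interval of length at most one, and
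$$\mathbb EZ^2\le(\gamma_k-\gamma_i)^2+(\theta_i-\theta_k)\le d.$$
So the mean of $n=\lceil2d/\sigma^2\rceil$ independent copies has fourth central moment at most
$$\frac d{n^3}+\frac{3d^2}{n^2}\le\frac{\sigma^6}{8d^2}+\frac{3\sigma^4}4\le\sigma^4.$$
Since $d/\sigma^2\ge1$, we also have $n\le3d/\sigma^2$.

*Survey.* A singleton needs no tests. Otherwise, each error is a sum of at most $L$ independent centered variables of norm at most $\sigma/(2\sqrt L)$. Its fourth moment is at most $3L^2\sigma^4/(16L^2)\le\sigma^4$.

For indices $t$ with the same lowest nonzero digit, the intervals $[t',t]$ do not overlap, so their distances sum to at most $W(\mathcal A)$. There are $L$ such classes, and each costs at most $12LW(\mathcal A)/\sigma^2$ tests. ∎

### B. Proof of Lemma 2

We use induction on $k=|\mathcal A|$, for all $\sigma\le s$ at once. Write $W=W(\mathcal A)$ and $\ell=\log_2k$.

The case $k=1$ is trivial. For $2\le k\le k_0$, the loss is at most twice the largest Survey error, so its norm is at most $2k\sigma/(2k_0)\le\sigma$. Since $\lceil\ell\rceil\le2\ell$, the cost is at most $192k_0^2W\ell^2/\sigma^2$.

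Now let $k>k_0$. Then $r>2^{20}$ and
$$\log_2r\le0.501\ell,\qquad|\mathcal U|\le3\cdot10^{-5}r.$$
Every recursive call has at most $r<k$ rates. Each uses fresh observations, so the induction hypothesis applies conditionally on everything before the call.

*Loss.* Let $\mu^*=\max_{i\in\mathcal A}\mu_i$, and fix a block $u^*$ that attains it. Define
$$E_1=\mu^*-\mu_{y_{u^*}},\qquad E_4=\max_{u\in\mathcal U}\mu_{z_u}-\mu_z.$$
Let $E_3=\mu^*-\mu_{z_{u^*}}$ if $u^*\in\mathcal U$, and $E_3=0$ otherwise. Let $\zeta_u$ be the errors in Step 2, and let $\zeta$ be the error in Step 5 (zero if $y=z$).

If $u^*\in\mathcal U$, then $\mu^*-\mu_z\le E_3+E_4$. If $u^*\notin\mathcal U$, the estimate for $u_0$ is at least the estimate for $u^*$, so
$$\mu^*-\mu_y\le E_1+|\zeta_{u^*}|+|\zeta_{u_0}|.$$
Step 5 loses at most $|\zeta|$ against the better of $y$ and $z$. In both cases,
$$\mu^*-\mu_v\le\max\{E_1,E_4\}+E_3+|\zeta|+|\zeta_{u^*}|+|\zeta_{u_0}|. \tag{8}$$

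Since $\max\{E_1,E_4\}^4\le E_1^4+E_4^4$, the first term has norm at most $2^{1/4}\cdot3\sigma/4$. Since $u_0$ is uniform in $\mathcal U$ and $|\mathcal U|\ge10^{-5}g$,
$$\mathbb E\zeta_{u_0}^4\le\frac{10^5}g\sum_{u=1}^g\mathbb E\zeta_u^4\le10^5(\sigma/1000)^4.$$
So the right side of (8) has norm at most
$$\Big(\frac34\,2^{1/4}+\frac2{40}+\frac{1+10^{5/4}}{1000}\Big)\sigma<0.97\sigma.$$

*Cost.* The sets in Step 1 have total span at most $W$. Those in Step 3 have total span at most $3\cdot10^{-5}W$, and the set in Step 4 has span at most $W$. The recursive calls therefore cost at most
$$(0.501)^2\Big(\frac{16}9+3\cdot10^{-5}\cdot1600+\frac{16}9\Big)\frac{C_0W\ell^2}{\sigma^2}\le0.91\,\frac{C_0W\ell^2}{\sigma^2}.$$
Since $\lceil\log_2g\rceil\le\ell$, Lemma 1 bounds the cost of Steps 2 and 5 by $1.3\cdot10^7\,W\ell^2/\sigma^2$. This is less than $0.09\,C_0W\ell^2/\sigma^2$, which closes the induction. ∎

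### C. Proof of Lemma 3

Each group performs one test per step of at most two rounds, and its span is at most $10/\lambda\le40/Q$. The bounds on the numbers of tests in Lemmas 1 and 2 use only the additivity of $d$ and $d(i,k)\ge s$ for $i<k$, so they hold for every calibration that is not stopped. This gives both length bounds.

Different groups share rounds and may be dependent. Each group on its own sees i.i.d. states, and that is all we use. Let $Y$ be the largest error of the empirical success probabilities in the last $s^{-2}$ rounds. By Fact 1, $\|Y\|\le s$.

*Routine A.* Let $E$ be the loss of DH in a fixed group that contains a best kept rate. Then
$$V-\mu_{\hat\imath}\le s+E+2Y,\qquad|\hat V-\mu_{\hat\imath}|\le Y.$$
Given a valid calibration, $\xi$ therefore has norm at most $5s$. An invalid calibration has probability at most $s^4$, and $\xi\le2$ always. Hence $\|\xi\|\le7s\le\epsilon$.

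*Routine B.* In one run, each estimate has error of norm at most $3s$: one $s$ each from Survey, from $Y$, and from invalid calibration. So the error exceeds $6s$ with probability at most $1/16$.

By Hoeffding's inequality, the median of $k\ge3\log(m/\eta)$ runs errs by more than $6s$ with probability at most $e^{-2k(7/16)^2}\le\eta/m$. If all $m$ medians are within $6s$, then $\xi\le s+12s+6s\le\epsilon$. ∎

### D. Proof of Lemma 4

*(a)* Let $H=\sum_{f=1}^F1/f\ge\log F$, and define
$$\psi_x(k)=\frac hH\sum_{f=1}^F\frac1f\cos\frac{2\pi f(k-x)}{m_0}.$$
This is a peak at $x$ whose height is spread evenly over about $\log F$ scales. We have $|\psi_x|\le h=\psi_x(x)$ and $\mathbb E_x\psi_x(k)=0$. Consecutive values differ by at most $2\pi hF/(Hm_0)\le1/(16m_0)$, so $\psi_x$ is admissible.

Fix a quantizer $q$. Refine it by separating states $0$ and $R$, and let $A_1,\dots,A_{Q'}$, with $Q'\le Q$, be the nonempty cells into which it divides the light states. By Fact 2 and $P_x\ge\bar P/2$,
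$$\mathrm{KL}(\bar P^q\|P_x^q)\le2\sum_{l=1}^{Q'}\frac{(P_x(A_l)-\bar P(A_l))^2}{\bar P(A_l)}+4\psi_x(0)^2+8\psi_x(m_0-1)^2. \tag{9}$$

Identify the light state $i_0+k$ with $k\in\mathbb Z_{m_0}$, and put $\phi(k)=\psi_0(k)-\psi_0(k+1)$ on $\mathbb Z_{m_0}$. For any set $A$ of light states,
$$P_x(A)-\bar P(A)=\sum_{k\in A}\phi(k-x).$$

The unnormalized discrete Fourier transform of $\psi_0$ is supported on the frequencies $\pm f$ with $1\le f\le F$. Its modulus there is at most $hm_0/(Hf)$, including the case $f=m_0/2$. Taking differences multiplies this by at most $2\pi f/m_0$. So every Fourier coefficient of $\phi$ has modulus at most $2\pi h/H$. Parseval's identity gives
$$\mathbb E_x\big(P_x(A)-\bar P(A)\big)^2\le\frac{4\pi^2h^2}{H^2}\cdot\frac{|A|}{m_0}\le\frac{32\pi^2h^2}{H^2}\,\bar P(A).$$
Orthogonality of the cosines also gives $\mathbb E_x\psi_x(k)^2\le(h/H)^2\sum_ff^{-2}\le2h^2/H^2$. Substituting into (9),
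$$\mathbb E_x\mathrm{KL}(\bar P^q\|P_x^q)\le(64\pi^2Q+24)\frac{h^2}{H^2}\le\frac{644\,Qh^2}{H^2}. \tag{10}$$

Alternatively, use the same construction with $F=1$, and refine $q$ into single states. Each light state changes in mass by at most $2\pi h/m_0$. Then (9) is at most
$$2m_0\cdot8m_0\,(2\pi h/m_0)^2+12h^2\le644h^2. \tag{11}$$
Choose whichever family gives the smaller of (10) and (11). Since $\Lambda(F)\le2\max\{1,H^2/Q\}$, the claim follows.

*(b)* Take $\psi_x(k)=h(\mathbb 1(k=x)-1/m_0)$. These functions are admissible and satisfy the three conditions on $\psi_x$ in Definition 1. An ACK is a Bernoulli variable whose mean lies in $[1/4,1/2]$ under $\bar P$. Under $P_x$ the mean moves by $\psi_x(k)$, where $k$ depends only on the rate, and stays in $[1/8,5/8]$. By Fact 2, the divergence is at most $10\psi_x(k)^2$. Its average over $x$ is at most $10h^2/m_0\le20h^2/R$. ∎

### E. Proof of Lemma 5

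In any round the other users occupy at most $K-1$ channels, so a user without a home finds one with probability at least $1/K$. Initialization therefore fails with probability at most $N/(KT)\le1/T$, which contributes at most $N$ to the regret. It lasts at most $\lceil K\log(KT)\rceil+K^2$ rounds, and each round costs at most $N$.

For $j\le\log_4T$, both versions have $\mathbb E\xi_{e,j}\le2\epsilon_j$. For OM-B this uses $2\eta\le T^{-1/2}\le\epsilon_j$. Hence $\mathbb E|\tilde V_{e,j}-V_e|\le3\epsilon_j$, and so $\mathbb E|D_{e,j}|\le9$.

There are at most $NK\log_4T$ possible announcements. Each takes $(|D_{e,j}|+2)(N-1)$ rounds if it is made. Their expected total cost is at most $11N^3K\log_4T$. ∎

## References

[1] A. Javanmardi, M. A. Qureshi, and C. Tekin, "Decentralized dynamic rate and channel selection over a shared spectrum," *IEEE Trans. Commun.*, 2021, doi:10.1109/TCOMM.2021.3066002.

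[2] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. ICML*, 2013.

[3] R. Combes and A. Proutiere, "Dynamic rate and channel selection in cognitive radio systems," *IEEE J. Sel. Areas Commun.*, vol. 33, no. 5, 2015.

[4] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. FOCS*, 2003.

[5] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Pricing query complexity of revenue maximization," in *Proc. SODA*, 2023.

[6] Y. Dai, T. Lin, and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," 2026, arXiv:2611.10345.

[7] A. Edmonds, A. Nikolov, and T. Pitassi, "Learning versus refutation in noninteractive local differential privacy," 2022, arXiv:2210.15439.

[8] Y. Liu, X. Chang, and Q. Hu, "Sharp critical rates for locally private distribution estimation," 2026, arXiv:2611.01289.

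[9] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[10] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi, "Interactive inference under information constraints," 2020, arXiv:2007.10976.

[11] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," 2026, arXiv:2604.07796.

[12] G. Cormode, T. Kulkarni, and D. Srivastava, "Answering range queries under local differential privacy," *Proc. VLDB Endow.*, vol. 12, 2019.

[13] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

[14] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits—A musical chairs approach," in *Proc. ICML*, 2016.

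[15] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[16] C. Shi, W. Xiong, C. Shen, and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," in *Proc. NeurIPS*, 2021.

[17] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[18] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," in *Proc. NeurIPS*, 2017.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, 1990.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.
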